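# Physics from One Turning Point: An Elementary Proof of Single-Clip Identifiability for Second-Order Linear ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, Zhang and Gong proved that the coefficients of a linear oscillator can be recovered from one video through an unknown encoder. Their proof differentiates the encoder map twice and needs an interval of states, each crossed at three different velocities. A second argument finds such an interval in any underdamped clip of two periods. We replace both arguments by one observation: a function of the state cannot change sign at a turning point of the state. One Taylor expansion then identifies both coefficients. The proof recovers their theorem in full, assumes no regularity of the encoder map, and shows that the map is affine on the whole observed range. It also gives the exact criterion: one clip determines the coefficients if and only if the damping is nonzero and the motion reverses direction.

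## 1. Introduction

An encoder trained on video reports the state of a physical system in an unknown coordinate. If the true state is $z(t)$, the learner sees $\hat z(t)=f(z(t))$ and fits a differential equation to $\hat z$. The fitted coefficients have physical meaning only if they do not depend on $f$.

Wang et al. (2026a) establish this independence for the equation $z''+\gamma_1z'+\gamma_0z=0$. Their main theorem (Thm. 4.2 there) assumes that $f$ is $C^2$ and that every level in some interval is crossed at three different velocities. Their Thm. 4.3 verifies this coverage condition for underdamped clips of at least two periods, which yields identifiability from a single video.

Some information, however, survives every change of coordinate. Whenever the state repeats a value, the latent repeats a value too. This suggests a more direct question:

> *Do the repeated states alone determine the equation?*

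They do, and the repetitions near one turning point are enough. Damping makes the outward and return motions asymmetric in time. The latent must have the same asymmetry, and this fixes both coefficients.

**Contributions.** We (i) prove the main theorem of Wang et al. (2026a) by a sign argument at one instant, without differentiating $f$; (ii) obtain underdamped single-clip identifiability with no analysis of level crossings, for every window longer than half a period; and (iii) show that the two hypotheses our proof places on the motion are necessary.

**Scope of the simplification.** The identification argument uses only uniqueness for linear ODEs and single-variable calculus. It removes the chain rule, the smoothness of $f$, and the interval of covered levels. It also shortens the proof of single-clip identifiability, because coverage no longer has to be established. If coverage is taken as given, the earlier elimination argument can itself be written in a few lines, and our proof is not shorter than that step alone. For that step, the gain is a stronger conclusion from fewer ingredients.

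## 2. Related Work

**Decoder-free identification from video.** Garcia et al. (2025) fit physical laws directly to encoder outputs. The identifiability problem, and the theorem reproved here, are due to Wang et al. (2026a). They substitute $f(z)$ into the latent equation and obtain, at each level, a quadratic in the velocity with three roots. Wang et al. (2026b, Thm. 3.1) extend this argument to semilinear equations and give the most compact version of it that we know. They show that three slopes are needed for that class as a whole, and remark that narrower families may need fewer. Our argument confirms this for constant coefficients.

**Functions near a fold.** Pairing points of equal height on the two sides of an extremum is a classical device. It is the setting of Whitney's (1943) theorem on even functions, and it underlies the composition criterion for centers of Liénard systems, due to Cherkas and developed by Christopher (1999). Our sign rule is the most elementary instance of this idea, and we do not claim it as new.

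**Return maps of planar linear systems.** At a turning point, the phase curve is tangent to a line $z=\text{const}$. Carmona et al. (2021) give Taylor expansions of the Poincaré half-map at such a tangency. Our expansion is of the same kind, but we use it to compare two equations linked by an unknown map. We know of no earlier use of it for identifiability. Our proofs invoke none of the results cited in this section.

## 3. Problem setting

We use the noiseless, continuous-time setting of Wang et al. (2026a).

**ODE model.** On a time interval $I$, the state $z$ and the latent $\hat z$ satisfy

$$z''+\gamma_1z'+\gamma_0z=0, \tag{1}$$

$$\hat z''+\eta_1\hat z'+\eta_0\hat z=0. \tag{2}$$

The four coefficients are arbitrary real numbers. Recall that solutions of such equations are analytic, that the derivative of a solution is a solution, and that a solution is determined by its value and slope at one instant.

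**Observation model.** The latent depends on time only through the state.

**Definition 3.1 (State consistency).** The latent is *state-consistent* if $\hat z=f\circ z$ on $I$ for some function $f:z(I)\to\mathbb R$.

Wang et al. (2026a) also require $f\in C^2$. We do not assume even continuity.

**Trajectory conditions.** The first condition below is theirs. The second is the one our proof uses.

**Definition 3.2 (Level-set slope coverage).** Coverage holds on a nonempty open interval $U\subset z(I)$ if each $u\in U$ is the value of $z$ at three times in $I$ at which the velocities $z'$ are pairwise distinct.

**Definition 3.3 (Turning point).** A *turning point* of a nonconstant solution $z$ is a zero of $z'$ in the interior of $I$.

## 4. Main theoretical results

Thm. 4.1 contains the whole identification argument. Thms. 4.2 and 4.3 are numbered to match the results of Wang et al. (2026a) that they recover.

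### 4.1. Identifiability from a turning point

**Theorem 4.1 (One turning point suffices).** *Let $z$ be a nonconstant solution of (1) with a turning point, and let $\gamma_1\ne0$. Let $\hat z=f\circ z$ be a nonconstant solution of (2), where $f$ is any function. Then*

$$(\eta_1,\eta_0)=(\gamma_1,\gamma_0),$$

*and $f(u)=au+b$ on all of $z(I)$, with $a\neq0$ and $\gamma_0b=0$.*

The proof is in App. A.1. If the damping coefficients differed, an affine combination of $z$ and $\hat z$ would behave like $t^3$ at the turning point. If only the stiffness coefficients differed, a quadratic combination would behave like $t^5$. Either combination would change sign while the state retraces its path, which is impossible.

### 4.2. Single-trajectory identifiability under coverage

**Theorem 4.2 (Main theorem of Wang et al., 2026a).** *Let $z$ solve (1), and let $\hat z=f\circ z$ solve (2), with $f\in C^2$. Suppose that coverage holds on $U$ and that $f'\not\equiv0$ on $U$. Then $f$ is affine on $U$, indeed on all of $z(I)$, and $(\eta_1,\eta_0)=(\gamma_1,\gamma_0)$.*

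The proof is in App. A.2. One covered level supplies both hypotheses that Thm. 4.1 places on the motion.

### 4.3. Underdamped dynamics

**Theorem 4.3 (Half a period suffices).** *Let $z\not\equiv0$ solve (1), with $\gamma_1>0$ and $\gamma_1^2<4\gamma_0$. Put $\omega=\sqrt{\gamma_0-\gamma_1^2/4}$ and $P=2\pi/\omega$. Let $J\subset I$ be a window of length $L$.*

*(a) If $L>P/2$, every nonconstant state-consistent solution of (2) on $J$ is an affine function of $z$ there, and $(\eta_1,\eta_0)=(\gamma_1,\gamma_0)$.*

*(b) If $L>3P/2$, coverage holds within $J$ on an open interval containing $0$.*

The proof is in App. A.3. The earlier theorem assumes $L\ge2P$. Part (b) plays no role in identification. We include it so that the coverage assertion of that theorem is also recovered.

### 4.4. When a single trajectory fails

**Theorem 4.4 (Both hypotheses are necessary).** *Let $z$ be a nonconstant solution of (1) on a compact interval $I$. Suppose that $\gamma_1=0$ or that $z$ has no turning point. Then there are $f\in C^2(\mathbb R)$ and $(\eta_1,\eta_0)\neq(\gamma_1,\gamma_0)$ such that $f\circ z$ is a nonconstant solution of (2).*

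The proof is in App. A.4, and the preceding results do not depend on it. A window between consecutive zeros of $z'$ contains no turning point, so the threshold $P/2$ in Thm. 4.3(a) is optimal.

**Remark 4.5 (Non-oscillatory regimes).** The critically damped motion $te^{-2t}$ turns at $t=\frac12$, and the overdamped motion $e^{-t}-e^{-4t}$ turns at $t=\frac13\log4$. Each is identifiable from one clip around that instant. Wang et al. (2026a, Thm. 4.5) correctly show that coverage fails in these regimes, but it does not follow that three trajectories are always needed. Their single-clip experiments in these regimes (Tabs. 9 and 10) start from rest and contain no turning point, so they fall under Thm. 4.4.

## 5. Conclusion

Single-clip identifiability comes from the time asymmetry of a damped motion at a reversal. A sign rule turns this asymmetry into equality of the coefficients, whatever the encoder map.

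The results concern exact data. The stiffness is detected by a fifth-order term proportional to $\gamma_1$, so short or weakly damped clips may be poorly conditioned, and we make no finite-sample claim. The argument also does not replace the three-slope method for collections of monotone clips or for nonlinear laws.

## A. Proofs

### A.1. Proof of Theorem 4.1

**Step 1 (the sign rule).** Place the turning point at $t=0$. Since $z'$ is a nonzero solution of (1) that vanishes at $0$, we have $z''(0)\ne0$. Thus $z$ has a strict local extremum at $0$, and there are times $s<0<t$, arbitrarily close to $0$, with $z(s)=z(t)$. Any function $g=G\circ z$ has $g(s)=g(t)$ at these times. Hence

$$g(t)=ct^k+O(t^{k+1})\ \text{ with $k$ odd}\quad\Longrightarrow\quad c=0, \tag{3}$$

since otherwise $g(s)$ and $g(t)$ would have opposite signs. This applies to every polynomial in $z$ and $\hat z$.

**Step 2 (one expansion).** Applying (3) to $\hat z-\hat z(0)$ gives $\hat z'(0)=0$. Since $\hat z$ is nonconstant, $\hat z''(0)\ne0$ as in Step 1. Put

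$$x=\frac{z-z(0)}{z''(0)},\qquad y=\frac{\hat z-\hat z(0)}{\hat z''(0)}.$$

Then $x'$ solves (1) and $y'$ solves (2), both with value $0$ and slope $1$ at $t=0$. Reading off successive derivatives from (1) gives

$$x=\frac{t^2}{2}-\gamma_1\frac{t^3}{6}+(\gamma_1^2-\gamma_0)\frac{t^4}{24}+(2\gamma_1\gamma_0-\gamma_1^3)\frac{t^5}{120}+O(t^6). \tag{4}$$

The same formula holds for $y$, with $\eta$ in place of $\gamma$.

**Step 3 (identify the coefficients).** By (4), $y-x=(\gamma_1-\eta_1)t^3/6+O(t^4)$, so (3) gives $\eta_1=\gamma_1$. With $\delta=\gamma_0-\eta_0$, formula (4) now gives

$$y-x=\delta\Big(\frac{t^4}{24}-\frac{\gamma_1t^5}{60}\Big)+O(t^6),\qquad \frac{x^2}{6}=\frac{t^4}{24}-\frac{\gamma_1t^5}{36}+O(t^6).$$

Therefore

$$y-x-\frac{\delta x^2}{6}=\frac{\gamma_1\delta}{90}\,t^5+O(t^6).$$

Since $\gamma_1\neq0$, rule (3) gives $\delta=0$.

Now $x'$ and $y'$ solve the same initial value problem, and $x(0)=y(0)$. So $x=y$ on $I$, that is, $\hat z=az+b$ with $a=\hat z''(0)/z''(0)\ne0$. Substitution in (2) gives $\gamma_0b=0$. ∎

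### A.2. Proof of Theorem 4.2

Fix one level in $U$. It is attained with three different velocities, so $z$ is nonconstant and has a turning point by Rolle's theorem. If $\gamma_1$ were zero, then $(z')^2+\gamma_0z^2$ would be constant, which allows at most two velocities at a level. So $\gamma_1\ne0$. Finally, $\hat z$ is nonconstant because $f$ is nonconstant on $U\subset z(I)$. Thm. 4.1 applies. ∎

### A.3. Proof of Theorem 4.3

Since $\gamma_0>0$, both $z$ and $z'$ are nonzero solutions of (1). Each has the form $Ae^{-\gamma_1t/2}\sin(\omega t+\psi)$ with $A\neq0$, so each has zeros spaced $P/2$ apart.

**(a) Identification.** If $L>P/2$, the interior of $J$ contains a zero of $z'$. Apply Thm. 4.1 on $J$.

**(b) Coverage.** If $L>3P/2$, the interior of $J$ contains three consecutive zeros of $z$. The velocities there are $v,-\rho v,\rho^2v$, where $v\ne0$ and $\rho=e^{-\gamma_1P/4}\in(0,1)$. They are distinct and nonzero. Choose open intervals in $J$ around these zeros on which the ranges of $z'$ are pairwise disjoint and avoid $0$. Their images under $z$ are open intervals containing $0$, and coverage holds on the intersection of the images. ∎

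### A.4. Proof of Theorem 4.4

**(i) There is a turning point and $\gamma_1=0$.** Place the turning point at $0$. Since $z''(0)\ne0$, we have $\gamma_0\ne0$. Conservation of energy gives $(z')^2+\gamma_0z^2=\gamma_0z(0)^2$. The nonconstant function $\hat z=2z^2-z(0)^2$ therefore satisfies

$$\hat z''=4(z')^2-4\gamma_0z^2=-4\gamma_0\hat z.$$

Take $f(u)=2u^2-z(0)^2$ and $(\eta_1,\eta_0)=(0,4\gamma_0)$.

**(ii) There is no turning point.** Then $z$ is strictly monotone. Call an endpoint of $I$ a *rest point* if $z'$ vanishes there. Let $t_0$ be an endpoint, chosen to be a rest point if one exists. Take $\eta_1=\gamma_1$ and $\eta_0\notin\{0,\gamma_0\}$, and let $\hat z$ solve (2) with $\hat z(t_0)=1$ and $\hat z'(t_0)=0$. This solution is nonconstant because $\eta_0\ne0$.

If both endpoints are rest points, they are consecutive zeros of the nonzero solution $z'$. The characteristic roots of (1) are then $-\gamma_1/2\pm i\omega$ with $\omega>0$, and $I$ has length $\pi/\omega$. In this case choose specifically $\eta_0=\gamma_1^2/4+4\omega^2$, so that $\hat z'$ is a multiple of $e^{-\gamma_1t/2}\sin\big(2\omega(t-t_0)\big)$. In all cases, $\hat z'$ now vanishes at every rest point.

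Define $f=\hat z\circ z^{-1}$ on $z(I)$. It is smooth except possibly at the levels of rest points. Move a rest point to $t=0$ and define $x,y$ as in App. A.1. Since $\eta_1=\gamma_1$, formula (4) gives $y=x+O(t^4)$.

The function $\sigma=t\sqrt{x(t)/t^2}$ is analytic near $0$ and has $\sigma'(0)\neq0$. Hence $y-x$ is a convergent power series in $\sigma$ with no terms of degree below $4$. On $I$ near $0$ we have $\sigma=\pm\sqrt x$ with a fixed sign, so

$$y=x+\sum_{k\ge4}c_k\,x^{k/2}.$$

The right side is $C^2$ up to $x=0$. Thus $f$ is $C^2$ on the compact interval $z(I)$. Extending it beyond each endpoint by its quadratic Taylor polynomial gives $f\in C^2(\mathbb R)$. ∎
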